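\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\alg}{\texttt{Trim-LSVI}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Reg}{\mathrm{Regret}(K)}
\newcommand{\Var}{\mathrm{Var}_K^*}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathbb V}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\xb}{\mathbf x}
\newcommand{\wb}{\mathbf w}
\newcommand{\bphi}{\bm\phi}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\oQ}{\overline Q}
\newcommand{\uQ}{\underline Q}
\newcommand{\oV}{\overline V}
\newcommand{\uV}{\underline V}
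\newcommand{\ind}{\mathbf 1}
\newcommand{\Ec}{\mathcal E_{\mathrm{conc}}}
\newcommand{\Em}{\mathcal E_{\mathrm{mart}}}

\title{Optimal Regret Exponents between Linear MDPs\\ and Linear $Q^*$-Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning with feature dimension $d$, horizon $H$ and $K$ episodes when the optimal action-value function is linear but the transitions are only within total variation distance $\zeta$ of linear. At $\zeta=0$ this is a linear MDP. At $\zeta=1$ it is bare realizability, which is exponentially hard. In between, existing bounds without gap assumptions contain a term proportional to $\zeta K$. We remove this term and determine what replaces it. When $H\zeta$ is below $d^{-1/2}$ by a logarithmic factor, our polynomial-time algorithm \alg{} satisfies
\[
\Reg=\tO\Big(d\sqrt H\,(\Var)^{\frac12-\bar\rho}(H^2K)^{\bar\rho}+d^5H^4K^{\rho}\Big),\qquad \rho\approx\frac{\ln\sqrt d}{\ln(1/(H\zeta))},
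\]
where $\bar\rho=\min\{\rho,1/2\}$ and $\Var$ is the total variance of the optimal value function along the learner's trajectory. A lower bound matches both exponents up to logarithmic factors inside the logarithms. There are therefore three regimes. For $H\zeta\ll1/d$, the minimax rate $d\sqrt{H^3K}$ of linear MDPs survives. For $1/d\ll H\zeta\ll1/\sqrt d$, the optimal exponent of $K$ moves continuously from $1/2$ to $1$. For $H\zeta\gg1/\sqrt d$, regret stays linear for superpolynomially many episodes.
\end{abstract}

\section{Introduction}

The theory of reinforcement learning (RL) with linear function approximation has two well-understood extremes. In a \emph{linear MDP}, the backup of every bounded function is linear in known features \citep{jin2020}, and the minimax regret $\tO(d\sqrt{H^3K})$ is attainable efficiently \citep{he2023,agarwal2023}. Under \emph{linear $Q^*$-realizability}, only the optimal action-value function is linear, and exponentially many samples can be necessary \citep{weisz2021,wang2021}.

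On the tractable side, \citet{zhao2026} recently proved the variance-dependent bound $\tO(d\sqrt{H\Var}+d^5H^4)$, removing a $K^{1/4}$ remainder from earlier analyses. Their result needs exactly linear transitions. If the transitions are off by $\zeta$, the standard guarantees acquire a term proportional to $\zeta K$ \citep{jin2020,zanette2020}, even when $Q^*$ is exactly linear. For any fixed $\zeta>0$, they no longer imply that average regret vanishes.

The analysis of \citet{zhao2026} suggests that this loss may be avoidable. It writes each regression target as a fixed reference built from $V^*$ plus an advantage such as $V_k-V^*$. The backup of $V^*$ is taken care of by realizability. Linear transitions are needed for the advantage, which shrinks during learning, so one might hope to pay $\zeta$ only on a shrinking quantity. The difficulty is that the advantage shrinks only on average. It stays large on rarely visited states, and approximate linearity says nothing about events of probability below $\zeta$. This leads to the following question.
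\begin{center}
\emph{If $Q^*$ is linear, how close to linear must the transitions be,\\ and what is the optimal regret at each distance?}
\end{center}

\begin{table}[t]
\centering\footnotesize
\caption{Regret when $Q^*$ and the rewards are linear and the transitions are $\zeta$-close to linear, omitting logarithmic factors. The exponents $\rho$ and $\underline\rho$ are defined in \eqref{eq:rho} and \eqref{eq:rholow}. For $\underline\rho\le1/2$, the lower bound holds on instances with $\EE\Var\le\Lambda$.}
\label{tab}
\vspace{4pt}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm}&\textbf{Range}&\textbf{Regret Bound}&\textbf{Efficient?}\\
\midrule
\texttt{LSVI-UCB++} \citep{he2023}&$\zeta=0$&$d\sqrt{H^3K}+d^7H^8$&$\checkmark$\\
\texttt{VA-LSVI-UCB++} \citep{zhao2026}&$\zeta=0$&$d\sqrt{H\Var}+d^5H^4$&$\checkmark$\\
\texttt{LSVI-UCB} \citep{jin2020}&any $\zeta$&$\sqrt{d^3H^4K}+dH^2\zeta K$&$\checkmark$\\
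\texttt{ELEANOR} \citep{zanette2020}&any $\zeta$&$dH^2\sqrt K+\sqrt dH^2\zeta K$&$\times$\\
\midrule
\alg{} (Theorem~\ref{thm:upper})&$\rho<1$&$d\sqrt H(\Var)^{\frac12-\bar\rho}(H^2K)^{\bar\rho}+d^5H^4K^\rho$&$\checkmark$\\
Lower bound (Theorem~\ref{thm:lower})&$\zeta>0$&$d^{-1}\Lambda^{\frac12-\underline\rho}K^{\underline\rho}$ for $\Lambda\in[1,K]$&--\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main contributions.}
We answer this question at the level of regret exponents; see Table~\ref{tab}.
\begin{itemize}
\item \textbf{Sublinear regret at a fixed distance from linearity.} \alg{} tolerates a transition error that does not depend on $K$, with no gap or coverage assumption (Theorem~\ref{thm:upper}). It keeps the minimax leading term of linear MDPs up to $H\zeta\approx1/d$. At $\zeta=0$ it recovers the regret and running time of \citet{zhao2026}. If $Q^*$ is linear only up to an error $\epsilon$, the additional regret is $\tO(\sqrt dH\epsilon K)$. The asymptotic error is thus governed by $Q^*$ alone.
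\item \textbf{Matching exponents and two thresholds.} Theorem~\ref{thm:lower} shows that the exponents of both $K$ and the variance are optimal. The $\sqrt K$ rate ends at $H\zeta\approx1/d$, and polynomial learnability ends at $H\zeta\approx1/\sqrt d$ (Corollary~\ref{cor:phase}).
\item \textbf{Trimmed advantages and excursion counting.} We apply approximate linearity only to the part of the advantage below a threshold, and charge the rest to observed jumps of the confidence width. An upcrossing argument bounds these jumps without losing a factor of $H$.
\end{itemize}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, $\|\xb\|_{\bS}=\sqrt{\xb^\top\bS\xb}$ and $(x)_+=\max\{x,0\}$. The projection of $x$ onto $[a,b]$ is $[x]_{[a,b]}$. The symbol $\lesssim$ hides absolute constants, $C$ is an absolute constant that may change between lines, and $\tO$ also hides fixed powers of the logarithm $\iota$ in \eqref{eq:params}.

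\section{Related Work}

\paragraph{Linear MDPs and variance-aware regret.}
The minimax rate for linear MDPs follows from \citet{zhou2021}, \citet{he2023} and \citet{agarwal2023}. We borrow several tools from this literature: the reference-advantage decomposition \citep{zhang2020}, its use for both upper and lower value estimates \citep{zhao2026}, monotone estimates with rare updates \citep{he2023}, and layered regression with bounded leverage and residual-based variance estimates \citep{zhao2023}. We do not regress on second moments, since these are not exactly linear in our setting.

\paragraph{Realizability and misspecification.}
Realizability suffices in deterministic systems \citep{wen2017} but not in general. Our lower bound takes from \citet{weisz2021} and \citet{wang2021} the idea of hiding one action among nearly orthogonal vectors and passing its value through the stages. The new part is to do so with almost linear transitions at the optimal rate.

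For misspecified models, \citet{jin2020}, \citet{zanette2020} and \citet{vial2022} obtain regret with a term linear in $K$. This term disappears if the misspecification is small relative to a minimum gap \citep{zhang2024} or is proportional to suboptimality \citep{liu2024}. We assume neither condition. The closest work in spirit is \citet{zanette2023}, who shows that in off-policy evaluation, under realizability and concentrability, a partial failure of Bellman completeness multiplies the statistical error and creates no error floor. For online control, we find that the rate itself changes.

\section{Preliminaries}

\paragraph{Episodic MDPs.}
At stage $h\in[H]$ the MDP has a measurable state space $\mathcal S_h$, a finite action set $\mathcal A$, a transition kernel $\PP_h$ and a deterministic reward $r_h(s,a)\in[0,1]$. Rewards are observed when received and need not be known in advance. We write $[\PP_hf](s,a)$ and $[\VV_hf](s,a)$ for the mean and variance of $f(s')$ under $s'\sim\PP_h(\cdot\mid s,a)$. The optimal values satisfy $Q_h^*=r_h+\PP_hV_{h+1}^*$, $V_h^*=\max_aQ_h^*(\cdot,a)$ and $V^*_{H+1}=0$.

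\paragraph{Nearly linear MDPs.}
The learner knows features $\bphi_h(s,a)\in\mathbb R^d$ of Euclidean norm at most one.

\begin{definition}\label{def}
Let $\epsilon\in[0,H]$, $\zeta\in[0,1]$ and $B\ge1$. An MDP is \emph{$(\epsilon,\zeta)$-linear} if the following hold at every stage $h$.
\begin{itemize}
\item[(R)] There is $\wb_h^*$ with $\|\wb_h^*\|_2\le BH$ and $\|Q_h^*-\langle\bphi_h,\wb_h^*\rangle\|_\infty\le\epsilon$.
\item[(T)] For every measurable $f:\mathcal S_{h+1}\to[0,1]$ there is $\wb$ with $\|\wb\|_2\le B$ and $\|\PP_hf-\langle\bphi_h,\wb\rangle\|_\infty\le\zeta$.
\end{itemize}
\end{definition}

Linear MDPs with the usual normalization are $(0,0)$-linear with $B=2\sqrt d$. Condition (T) holds whenever the kernel is within total variation distance $\zeta$ of the kernel of a linear MDP, and it is vacuous at $\zeta=1$. The main case is $\epsilon=0$. This is a condition on the features and places no further restriction on the dynamics: any MDP satisfying (T) becomes $(0,\zeta)$-linear once $Q_h^*/H$ is appended as a feature and the features are rescaled.

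\paragraph{Learning protocol, regret, and variance.}
In episode $k$ the environment picks $s_1^k$, possibly depending on the history, and the learner follows a policy $\pi^k$. Let $\cF_{k,h}$ be the history up to and including $(s_h^k,a_h^k)$. Define
\[
\Reg=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k),\qquad \Var=\sum_{k=1}^K\sum_{h=1}^H[\VV_hV_{h+1}^*](s_h^k,a_h^k).
\]

\section{The Proposed Algorithm}

\alg{} (Algorithm~\ref{alg}) maintains upper and lower estimates $\oQ_{k,h}$ and $\uQ_{k,h}$ of $Q_h^*$, and acts greedily with respect to the upper one. The \emph{width} of step $(k,h)$ is
\[
U_{k,h}=\big(\oQ_{k,h}-\uQ_{k,h}\big)_+(s_h^k,a_h^k)\in[0,H],\qquad U_{k,H+1}=0 .
\]
Given a failure probability $\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
\iota=\ln(16dHKB/\delta),\qquad J=\lceil\log_2K\rceil,\qquad\lambda=1/(KB^2),\qquad D=d^3H\iota^6 .
\end{equation}
Let $M$ be the largest power of two not exceeding $1/(c_M\iota\sqrt dH\zeta)$, with $M=\infty$ if $\zeta=0$. The absolute constants $c_M$ and $c_\beta\ge2$ are fixed in the appendix.

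\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K,\delta,\epsilon,\zeta,B$.
\STATE Start with empty cells, $\oQ_{0,h}=H$, $\uQ_{0,h}=0$, and $\oV_{k,H+1}=\uV_{k,H+1}=0$.
\FOR{$k=1,\dots,K$}
\IF{$k=1$, or $\det\bS$ has at least doubled in some cell since the last update}
\FOR{$h=H,\dots,1$}
\STATE Compute $\hat q_g,\check q_g,b_g$ by \eqref{eq:pred}--\eqref{eq:beta} for every cell $g$ of stage $h$.
\STATE $\oQ_{k,h}\leftarrow\min\{\oQ_{k-1,h},\ \min_g[(\hat q_g+b_g)(\bphi_h)]_{[0,H]}\}$.
\STATE $\uQ_{k,h}\leftarrow\max\{\uQ_{k-1,h},\ \max_g[(\check q_g-b_g)(\bphi_h)]_{[0,H]}\}$.
\STATE $\oV_{k,h}\leftarrow\max_a\oQ_{k,h}(\cdot,a)$ and $\uV_{k,h}\leftarrow\max_a\uQ_{k,h}(\cdot,a)$.
\ENDFOR
\ELSE
\STATE Keep the estimates of episode $k-1$.
\ENDIF
\STATE Play $a_h^k\in\arg\max_a\oQ_{k,h}(s_h^k,a)$ for $h=1,\dots,H$.
\STATE Insert each step $(k,h)$ into every window that contains $U_{k,h}$.
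\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Windows, Layers, and Ridge Regression}

A \emph{window} is an interval $[0,v]$ or $(v/2,v]$ whose \emph{top} $v$ belongs to $\{H2^{-j}:0\le j\le J\}$. A \emph{cell} is a triple $g=(h,I,\ell)$ of a stage, a window and a layer $\ell\in\{0,\dots,J\}$. It has a leverage level $u=2^{-\ell}$ and a trimming threshold $\tau=\min\{Mv,H\}$.

A cell stores some episodes $i$ with weights $\omega_i\in(0,1]$. Within a cell we write $n$ for their number, $\xb_i=\bphi_h(s_h^i,a_h^i)$, $s_i'=s_{h+1}^i$ and $\bS=\lambda\mathbf I+\sum_i\omega_i\xb_i\xb_i^\top$.

To insert a step of stage $h$ with feature $\xb$ into window $I$, find the first layer $\ell^*$ for which $\|\xb\|^2_{\bS^{-1}}>2^{-\ell^*}$ in cell $(h,I,\ell^*)$. Put $\ell^*=J+1$ if there is none. Then apply both of the following rules.
\begin{itemize}
\item If $\ell^*\le J$, store the step in layer $\ell^*$ with the reduced weight $2^{-\ell^*}/\|\xb\|^2_{\bS^{-1}}$.
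\item If $\ell^*\ge1$, store it in layer $\ell^*-1$ with weight one. We say that this cell \emph{serves} the step.
\end{itemize}
At an update in episode $k$, the targets are $\overline y_i=r_h(s_h^i,a_h^i)+\oV_{k,h+1}(s_i')$ and $\underline y_i=r_h(s_h^i,a_h^i)+\uV_{k,h+1}(s_i')$. The ridge predictions are
\begin{equation}\label{eq:pred}
\hat q_g(\xb)=\sum_i\alpha_i(\xb)\overline y_i,\qquad\check q_g(\xb)=\sum_i\alpha_i(\xb)\underline y_i,\qquad\alpha_i(\xb)=\omega_i\xb^\top\bS^{-1}\xb_i .
\end{equation}

\subsection{Overshoots and Confidence Radii}

Define the ridge residual, the size of the next widths, and their \emph{overshoots} by
\[
R(y)^2=\min_{\wb}\Big\{\lambda\|\wb\|_2^2+\sum_i\omega_i(y_i-\wb^\top\xb_i)^2\Big\},\qquad W^2=\sum_iU_{i,h+1}^2,\qquad o_i=(U_{i,h+1}-\tau)_+ .
\]
The bonus of the cell is
\begin{align}
b_g(\xb)&=\beta\|\xb\|_{\bS^{-1}}+t_g(\xb)+\epsilon+\zeta\tau,\qquad t_g(\xb)^2=\Big(\sum_io_i\Big)\sum_io_i\alpha_i(\xb)^2,\label{eq:bonus}\\
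\beta&=c_\beta\sqrt u\big(\sqrt\iota\,R(\overline y)+\sqrt D\,W+HD\big)+c_\beta(\epsilon+\zeta\tau)\sqrt{n\iota}.\label{eq:beta}
\end{align}
The transition error $\zeta$ multiplies the threshold $\tau$, which can be far smaller than $H$. The term $t_g$ pays for the samples whose error may exceed that threshold.

\section{Main Results}

The upper bound is proved in Appendices~\ref{app:conc} and~\ref{app:regret}.

\begin{theorem}[Upper Bound]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $L=C_0\iota^3$, suppose $H\zeta<1/(L\sqrt d)$, and define
\begin{equation}\label{eq:rho}
\rho=\frac{\ln(L\sqrt d)}{\ln(1/(H\zeta))}\in[0,1),\qquad\bar\rho=\min\{\rho,1/2\},
\end{equation}
with $\rho=0$ if $\zeta=0$. On every $(\epsilon,\zeta)$-linear MDP, with probability at least $1-\delta$, \alg{} satisfies
\[
\Reg\le\tO\Big(d\sqrt H\,(\Var)^{\frac12-\bar\rho}(H^2K)^{\bar\rho}+d^5H^4K^\rho+\sqrt dH\epsilon K\Big).
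\]
The bound also holds with its first term replaced by $d\sqrt{H^3K}$. The hidden factors do not depend on $\rho$. The algorithm makes $\tO(dH)$ updates and runs in time $\tO(d^4H^3|\mathcal A|K)$.
\end{theorem}

\begin{remark}[Linear MDPs]\label{rem:linear}
At $\epsilon=\zeta=0$ the bound is $\tO(d\sqrt{H\Var}+d^5H^4)$, as in \citet{zhao2026}. Their version in terms of the played policies' variances also follows; see the end of Appendix~\ref{app:regret}.
\end{remark}

\begin{remark}[Minimax Optimality]
Let $\epsilon=0$ and let $\rho$ be bounded by a constant below $1/2$. Once $K$ exceeds a polynomial in $d$ and $H$, the regret is $\tO(d\sqrt{H^3K})$. This matches the $\Omega(d\sqrt{H^3K})$ lower bound that already holds for linear MDPs \citep{zhou2021}.
\end{remark}

The next two results are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\iota_0=\ln(8HK)$ and $\Gamma=\sqrt{d/\iota_0}/64$. Suppose $\Gamma\ge4$, $H\ge8\iota_0$ and $0<\zeta\le1/H$, and define
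\begin{equation}\label{eq:rholow}
\underline\rho=\min\Big\{1,\ \frac{\ln\Gamma}{\ln(16\iota_0/(H\zeta))}\Big\}.
\end{equation}
For every $\Lambda\in[1,K]$ and every algorithm there is a $(0,\zeta)$-linear MDP on which
\[
\EE\,\Reg\gtrsim d^{-1}\Lambda^{\frac12-\underline\rho}K^{\underline\rho}.
\]
This MDP has $B=2\sqrt d$, known linear rewards, i.i.d.\ initial states and at most $8HK$ actions. Its kernel is within total variation distance $\zeta$ of a linear one. If $\underline\rho\le1/2$, then $\EE\Var\le\Lambda$ on this MDP under every algorithm.
\end{theorem}

\begin{corollary}[Three Regimes]\label{cor:phase}
Let $\mathcal R^*$ be the minimax expected regret over $(0,\zeta)$-linear MDPs with $B=2\sqrt d$. Let $H$ and $K$ be arbitrary fixed positive powers of $d$, rounded up, and let $H\zeta=d^{-\alpha}$ for a fixed $\alpha>0$. For all sufficiently large $d$,
\[
d^{-2}K^{e(\alpha)}\le\mathcal R^*\le d^6H^4K^{e(\alpha)},\qquad
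e(\alpha)=\begin{cases}1/2,&\alpha\ge1,\\ 1/(2\alpha),&1/2<\alpha<1,\\ 1,&\alpha\le1/2.\end{cases}
\]
\end{corollary}

Since $K$ may be any power of $d$, the prefactors do not affect the exponent $e(\alpha)$.

\begin{remark}[Low-Variance Regime]
Take $\Lambda=1$ and $H\zeta=d^{-2}$ in the scaling of Corollary~\ref{cor:phase}. The regret is then at least $K^{1/4-o(1)}/d$, although the expected total variance is at most one. A $K^{1/4}$ remainder, which \citet{zhao2026} showed to be removable in linear MDPs, is unavoidable at this distance from them.
\end{remark}

\section{Overview of Key Techniques}

This section is informal. It takes $\epsilon=0$ and ignores logarithms.

\subsection{Trimmed Reference-Advantage Decomposition}

With $\Delta=\oV_{k,h+1}-V^*_{h+1}$, we split the target as
\[
\oV_{k,h+1}=V^*_{h+1}+\min\{\Delta,\tau\}+(\Delta-\tau)_+ .
\]
Realizability handles the first part. Condition (T) handles the second with bias $\sqrt d\zeta\tau$, where $\sqrt d$ is the cost of linear extrapolation. For a step of width about $v$, the choice $\tau=Mv$ makes this bias a small multiple of $v/H$. Accumulating it over $H$ stages costs only a constant factor.

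The third part has no linear structure, but on the stored samples it is at most the observed overshoots $o_i$. Treating these as arbitrary corruptions would cost $d\sum_io_i$. The bonus $t_g$ uses their locations and costs only $\sqrt d\sum_io_i$, which is what the sharp exponent requires.

\subsection{Excursions and a Recursion across Scales}

An overshoot at scale $v$ is a jump of the width from below $v$ to above $Mv$. It starts an excursion of the width process, and is charged once however long the excursion lasts. If $G(w)$ is the total size of the excursions above $w$, we obtain roughly
\[
G(w)\lesssim\text{statistical error at scale }w+\sqrt d\,G(Mw).
\]
Each descent by a factor $M$ multiplies the total error by $\sqrt d$. The propagated error therefore grows like $w^{-\nu}$, where $M^\nu=\sqrt d$. Balancing it against $Kw$ gives the exponent $\nu/(1+\nu)=\rho$.

\subsection{Amplifying Blocks}

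The lower bound realizes this recursion. A block of stages is exactly linear except for a jump that occurs with total probability $q\approx H\zeta$. For the optimal policy, the block multiplies the value available afterwards by about $q\sqrt d$. It multiplies the chance of observing what happens afterwards by only $q$. With $t$ blocks, the learner spends about $K=q^{-t}$ episodes without information and loses $(q\sqrt d)^t$ in each. The total is $d^{t/2}=K^\rho$.

\section{Conclusion and Future Work}

When $Q^*$ is linear, the transitions need to be linear only to an accuracy that does not depend on the number of episodes. We determined the optimal regret exponent at each accuracy, including its dependence on the variance. Three limitations remain. Outside the minimax $\sqrt K$ regime, our bounds agree only up to polynomial factors in $d$ and $H$ and the logarithmic differences between \eqref{eq:rho} and \eqref{eq:rholow}. The algorithm needs upper bounds on $\epsilon$ and $\zeta$. The lower bound uses a number of actions that grows with $K$, and the thresholds may differ when this number is constant.

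\appendix

\section{Concentration Analysis and Confidence Bounds}\label{app:conc}

The constants are chosen in the order $c_\beta,c_M,C_0$. Hidden constants in this appendix depend on none of them. We use the standard fact that $\mathbf A\succeq\mathbf A'\succ0$ implies $\mathbf A\preceq(\det\mathbf A/\det\mathbf A')\mathbf A'$.

\subsection{Cells and Regression Identities}

\begin{lemma}[Cell Sizes and Updates]\label{lem:cells}
Every sample stored in a cell satisfies $\omega_i\|\xb_i\|^2_{\bS^{-1}}\le u$ just before insertion. A cell holds at most $4d\iota/u$ samples with reduced weight, and $n\le12d\iota/u$ samples in all. The number of updates is at most $CdH\iota^3$.
\end{lemma}
\begin{proof}
The first claim is the insertion rule. We always have $\det\bS/\lambda^d\le(1+K^2B^2)^d\le e^{2d\iota}$. A sample with reduced weight multiplies the determinant by $1+u\ge e^{u/2}$, which gives the second claim. For $\ell<J$, every step served by layer $\ell$ has reduced weight in layer $\ell+1$, so there are at most $8d\iota/u$ of them. For $\ell=J$ there are at most $K\le1/u$. Finally, there are $2H(J+1)^2$ cells, and each triggers at most $2d\iota/\ln2$ updates.
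\end{proof}

For a vector $y$ indexed by the samples of a cell, let
\[
\|y\|_\omega^2=\sum_i\omega_iy_i^2,\qquad\Pi(y)=\Big\|\sum_i\omega_i\xb_iy_i\Big\|_{\bS^{-1}}.
\]
Both $R$ and $\Pi$ are seminorms. Solving the ridge problem and applying Cauchy--Schwarz give
\begin{equation}\label{eq:ridge}
R(y)^2+\Pi(y)^2=\|y\|_\omega^2\le n\|y\|_\infty^2,\qquad\Big|\sum_i\alpha_i(\xb)y_i\Big|\le\Pi(y)\|\xb\|_{\bS^{-1}}.
\end{equation}
Also $\sum_i\alpha_i(\xb)\xb_i=\xb-\lambda\bS^{-1}\xb$. Hence, if $\|F-\langle\bphi_h,\wb\rangle\|_\infty\le\epsilon'$ and $\xb=\bphi_h(s,a)$, then
\begin{equation}\label{eq:extrap}
\Big|\sum_i\alpha_i(\xb)F(s_h^i,a_h^i)-F(s,a)\Big|\le\epsilon'+\big(\epsilon'\sqrt n+\sqrt\lambda\|\wb\|_2\big)\|\xb\|_{\bS^{-1}}.
\end{equation}

\subsection{High-Probability Concentration Event}

Let $\eta_{k,h}=V^*_{h+1}(s_{h+1}^k)-[\PP_hV^*_{h+1}](s_h^k,a_h^k)$. Within a cell, write $\eta=(\eta_{i,h})_i$, $\xi_i^f=f(s_i')-[\PP_hf](s_h^i,a_h^i)$ and $\|f\|_\omega=\|(f(s_i'))_i\|_\omega$.

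\begin{lemma}\label{lem:event}
There is an event $\Ec$ of probability at least $1-\delta/2$ on which every cell satisfies, at all times,
\begin{align}
\Pi(\eta)&\lesssim\sqrt u\big(\sqrt\iota\,\|\eta\|_\omega+H\iota\big),\label{eq:ref}\\
\Pi(\xi^f)&\lesssim\ln(2c_\beta)\sqrt u\big(\sqrt D\,\|f\|_\omega+HD\big).\label{eq:adv}
\end{align}
Here $f$ ranges over $[\oV_{k,h+1}-V^*_{h+1}]_{[0,\tau]}$ and $[V^*_{h+1}-\uV_{k,h+1}]_{[0,\tau]}$ for all $k\in[K]$.
\end{lemma}
\begin{proof}
Give weight zero to episodes not stored in the cell. The weight of episode $i$ depends only on $U_{i,h}$, $\xb_i$ and earlier episodes, so it is $\cF_{i,h}$-measurable. Lemma~\ref{lem:selfnorm} with $t=C\iota$ and a union bound over cells give \eqref{eq:ref}.

By Lemma~\ref{lem:cells}, each $\oQ_{k,h+1}$ is a minimum of at most $CdH\iota^5$ functions of the form
\[
\big[\wb^\top\bphi_{h+1}+\|\bphi_{h+1}\|_{\mathbf A}+\|\bphi_{h+1}\|_{\mathbf A'}+c\big]_{[0,H]},\qquad\mathbf A,\mathbf A'\succeq0 .
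\]
Likewise, $\uQ_{k,h+1}$ is a maximum of such functions with the last three signs reversed. Since $\bS\succeq\lambda\mathbf I$, all parameters have entries bounded by $c_\beta^2e^{C\iota}$. We discretize them and use $|\|\xb\|_{\mathbf A}-\|\xb\|_{\mathbf A'}|\le\|\mathbf A-\mathbf A'\|_F^{1/2}$ for $\|\xb\|_2\le1$. Maxima, minima and clipping are $1$-Lipschitz. Thus the possible functions $f$ have a deterministic $(1/K)$-net in sup norm of log-cardinality at most $CD\ln(2c_\beta)$.

Apply Lemma~\ref{lem:selfnorm} to every cell and net element, with $t$ a large multiple of $D\ln(2c_\beta)$. By \eqref{eq:ridge}, passing to the nearest net element changes $\Pi(\xi^f)$ by at most $2/\sqrt K\le3\sqrt u$, since $u\ge1/(2K)$. It changes $\|f\|_\omega$ by at most $1$. This proves \eqref{eq:adv}.
\end{proof}

\subsection{Optimism and Pessimism}

\begin{lemma}\label{lem:conf}
Let $c_\beta$ be sufficiently large. On $\Ec$ we have $\uQ_{k,h}\le Q_h^*\le\oQ_{k,h}$ for all $k,h$. Moreover, for every cell $g$ of stage $h$, with $b_g$ taken from the last update at or before episode $k$,
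\begin{equation}\label{eq:onestep}
\oQ_{k,h}\le r_h+\PP_h\oV_{k,h+1}+2b_g(\bphi_h),\qquad\uQ_{k,h}\ge r_h+\PP_h\uV_{k,h+1}-2b_g(\bphi_h).
\end{equation}
At every update, every cell also satisfies
\begin{equation}\label{eq:resid}
|R(\overline y)-R(\eta)|\le H+\epsilon\sqrt n+W .
\end{equation}
\end{lemma}
\begin{proof}
We induct over updates and, within an update, backward over $h$. Fix a cell and let $\Delta=\oV_{k,h+1}-V^*_{h+1}\ge0$. The induction hypothesis, monotonicity of the estimates and the greedy choice of $a_{h+1}^i$ give
\[
\Delta(s_i')\le(\oV_{k,h+1}-\uV_{k,h+1})(s_i')\le(\oV_{i,h+1}-\uV_{i,h+1})(s_i')\le U_{i,h+1}.
\]

\emph{Step 1: the reference.} We have $\overline y_i=Q_h^*(s_h^i,a_h^i)+\eta_{i,h}+\Delta(s_i')$. By (R), the first summand has $R$-seminorm at most $\sqrt\lambda BH+\epsilon\sqrt n\le H+\epsilon\sqrt n$. The last has $R$-seminorm at most $W$. This proves \eqref{eq:resid}.

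Using $\|\eta\|_\omega\le H\sqrt n$ and $un\le12d\iota$ in \eqref{eq:ref} gives $\Pi(\eta)\lesssim H\iota\sqrt d$. Therefore
\[
\|\eta\|_\omega\le R(\eta)+\Pi(\eta)\le R(\overline y)+\epsilon\sqrt n+W+CH\iota\sqrt d .
\]
Substituting this back into \eqref{eq:ref} yields $\Pi(\eta)\lesssim\beta/c_\beta$.

\emph{Step 2: the advantage.} Put $f=\min\{\Delta,\tau\}$ and $F=Q_h^*+\PP_hf$. Then
\[
\overline y_i=F(s_h^i,a_h^i)+\eta_{i,h}+\xi_i^f+(\Delta(s_i')-\tau)_+ .
\]
By (R) and (T), inequality \eqref{eq:extrap} applies to $F$ with $\epsilon'=\epsilon+\zeta\tau$ and $\sqrt\lambda\|\wb\|_2\le2H/\sqrt K\le3\sqrt uH$. Since $\|f\|_\omega\le W$, inequality \eqref{eq:adv} gives $\Pi(\xi^f)\lesssim\beta\ln(2c_\beta)/c_\beta$. The last summand lies in $[0,o_i]$, and $\sum_i|\alpha_i(\xb)|o_i\le t_g(\xb)$ by Cauchy--Schwarz. For $c_\beta$ large enough, adding the four contributions gives
\[
\big|\hat q_g(\bphi_h)-Q_h^*-\PP_hf\big|\le b_g(\bphi_h).
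\]
As $0\le f\le\Delta$, it follows that
\[
Q_h^*\le(\hat q_g+b_g)(\bphi_h)\le r_h+\PP_h\oV_{k,h+1}+2b_g(\bphi_h).
\]

\emph{Step 3: the lower estimate.} The function $V^*_{h+1}-\uV_{k,h+1}$ is also nonnegative and at most $U_{i,h+1}$ at $s_i'$. Repeat Step 2 with this function as $\Delta$, with $F=Q_h^*-\PP_hf$, and with the signs of the last two summands reversed. This gives
\[
Q_h^*\ge(\check q_g-b_g)(\bphi_h)\ge r_h+\PP_h\uV_{k,h+1}-2b_g(\bphi_h).
\]
Since $Q_h^*\in[0,H]$, the clipping, minima and maxima in Algorithm~\ref{alg} preserve the claimed inequalities.
\end{proof}

\section{Regret Analysis and Proof of Theorem~\ref{thm:upper}}\label{app:regret}

The constant $c_\beta$ is now fixed. Call a number \emph{dyadic} if it equals $H2^j$ with $j\in\mathbb Z$. All thresholds $v$ and $w$ below are dyadic. Let $w_0$ be the least dyadic number that is at least $8\max\{H/K,\ c_M\iota\sqrt dH\epsilon\}$. If $w_0>H$, the theorem follows from $\Reg\le Kw_0$. We therefore assume $w_0\le H$.

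Define the local error
\[
e_{k,h}=\Big[\big(\oQ_{k,h}-r_h-\PP_h\oV_{k,h+1}\big)_++\big(r_h+\PP_h\uV_{k,h+1}-\uQ_{k,h}\big)_+\Big](s_h^k,a_h^k)\in[0,3H].
\]
Since $(\oV_{k,h+1}-\uV_{k,h+1})(s_{h+1}^k)\le U_{k,h+1}$, we have
\begin{equation}\label{eq:drift}
U_{k,h}\le e_{k,h}+\EE[U_{k,h+1}\mid\cF_{k,h}].
\end{equation}
Write $P=d^5H^4$ and $\hat\Lambda=\sum_{k,h}\eta_{k,h}^2$. Let $N(w)$ be the number of episodes with $\max_hU_{k,h}>w$, and set
\begin{align*}
S(w)&=\frac1H\sum_{U_{k,h}>w}U_{k,h},&\hat\Lambda(w)&=\sum_{U_{k,h}>w}\eta_{k,h}^2,\\
\mathcal B(w)&=\sum_{U_{k,h}>w}\Big(e_{k,h}-\frac{U_{k,h}}{8H}\Big)_+,&O(v)&=\sum_{U_{k,h}\le v}(U_{k,h+1}-Mv)_+ .
\end{align*}

\subsection{Bonus Summation}

\begin{lemma}\label{lem:window}
Let $c_M$ be sufficiently large. On $\Ec$, every window $I$ with top $v\ge w_0/4$ satisfies
\begin{equation}\label{eq:window}
\sum\Big(e_{k,h}-\frac v{16H}\Big)_+\lesssim\iota^8\bigg(d\sqrt{H\sum\eta_{k,h}^2}+\sqrt{\frac PH\sum U_{k,h+1}}+P\bigg)+\iota^2\sqrt d\,O(v),
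\end{equation}
where all three sums run over the steps with $U_{k,h}\in I$. Consequently, for $w\ge w_0/8$,
\begin{equation}\label{eq:B}
\mathcal B(w)\lesssim\iota^9\Big(d\sqrt{H\hat\Lambda(w)}+\sqrt{PS(w)}+P\Big)+\iota^3\sqrt d\max_{v\ge2w}O(v).
\end{equation}
\end{lemma}
\begin{proof}
Fix $h$ and let $\mathcal K=\{k:U_{k,h}\in I\}$. A step that no cell of this window serves has reduced weight in layer $0$. There are at most $4d\iota$ such steps, and they contribute at most $12dH\iota$.

Now fix a cell $g=(h,I,\ell)$ and a step $k$ that it serves. By \eqref{eq:onestep}, $e_{k,h}\le4b_g(\xb_k)$. The determinant has not doubled since the last update, so $\|\xb_k\|^2_{\bS^{-1}}\le2u$ for the matrix used in $b_g$. Combining \eqref{eq:resid}, $R(\eta)\le\|\eta\|_\omega$ and $un\le12d\iota$ gives, for an absolute constant $c_0$,
\begin{align}
e_{k,h}\le{}&c_0\iota\sqrt d(\epsilon+\zeta\tau)+4t_g(\xb_k)\nonumber\\
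&+Cu\bigg(\sqrt{\iota\sum_{i\in\mathcal K}\eta_{i,h}^2}+\sqrt{D\sum_{i\in\mathcal K}U_{i,h+1}^2}+HD\bigg).\label{eq:served}
\end{align}
Take $c_M=32c_0$. By the definitions of $M$ and $w_0$, the first term is at most $v/(16H)$. Summing the last term over the served steps replaces $u$ by at most $12d\iota$.

It remains to sum $t_g$. Let $\bS_j$ be the matrix of the cell at the $j$th update, and end this sequence with its final matrix. One episode multiplies the determinant by at most $1+u\le2$, so $\bS_j\preceq\bS_{j+1}\preceq4\bS_j$. Since $y-1\le4(1-1/y)$ on $[1,4]$,
\[
\bS_j^{-1}(\bS_{j+1}-\bS_j)\bS_j^{-1}\preceq4(\bS_j^{-1}-\bS_{j+1}^{-1}).
\]
Served steps are stored with weight one. Those between updates $j$ and $j+1$ therefore satisfy $\sum_k\xb_k\xb_k^\top\preceq\bS_{j+1}-\bS_j$. Fix a stored sample $i$ and telescope over the updates after its insertion. By the first claim of Lemma~\ref{lem:cells},
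\[
\sum_{k\text{ served}}\alpha_i(\xb_k)^2\le4\omega_i^2\sum_j\xb_i^\top(\bS_j^{-1}-\bS_{j+1}^{-1})\xb_i\le4u,
\]
where $\alpha_i=0$ before the first such update. With $n$ and $\sum_io_i$ at their final values, Cauchy--Schwarz gives
\[
\sum_{k\text{ served}}t_g(\xb_k)\le\sqrt{4un}\sum_io_i\le7\sqrt{d\iota}\sum_{i\in\mathcal K}(U_{i,h+1}-Mv)_+ .
\]
Sum over the $J+1\lesssim\iota$ layers and over $h$. Cauchy--Schwarz and $U^2\le HU$ then prove \eqref{eq:window}.

For \eqref{eq:B}, sum \eqref{eq:window} over the windows $(v/2,v]$ with $v\ge2w$. There are at most $J+1$ of them, and on each we have $v/(16H)\le U_{k,h}/(8H)$. Finally, $\sum_{U_{k,h}>w}U_{k,h+1}\le2HS(w)$, because each summand is either at most $U_{k,h}$ or is itself a width above $w$.
\end{proof}

\subsection{Excursions of the Width}

Let $X_{k,h}=(1+1/H)^{h-1}U_{k,h}$, so that $U_{k,h}\le X_{k,h}\le3U_{k,h}$. Fix $w\in[w_0,H]$ and put $\chi_{k,0}=0$. Set $\chi_{k,h}=1$ if $X_{k,h}>w$, or if $\chi_{k,h-1}=1$ and $X_{k,h}>w/2$. Otherwise set $\chi_{k,h}=0$. An \emph{excursion} is a maximal run of stages with $\chi_{k,h}=1$. Define
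\[
G(w)=G_1+G_2,\qquad G_1=\sum_{k,h}\chi_{k,h}(1-\chi_{k,h-1})X_{k,h},\qquad G_2=\frac1H\sum_{k,h}\chi_{k,h}X_{k,h},
\]
and put $G(w)=0$ for $w>H$. If $M\ge8$, then for $w\ge w_0$ and $v\ge w_0/4$,
\begin{equation}\label{eq:controls}
wN(w)\le G(w),\qquad S(w)\le G(w),\qquad O(v)\le G(Mv).
\end{equation}
The first two inequalities hold because every step with $U_{k,h}>w$ lies in an excursion, and excursions start above $w$. For the third, $U_{k,h}\le v$ implies $X_{k,h}\le Mv/2$. If also $U_{k,h+1}>Mv$, then an excursion for the threshold $Mv$ starts at stage $h+1$.

\begin{lemma}\label{lem:mart}
There is an event $\Em$ of probability at least $1-\delta/2$ on which:
\begin{enumerate}
\item[(a)] $\sum_h\eta_{k,h}^2\lesssim H^2\iota$ for every $k$;
\item[(b)] $\hat\Lambda\lesssim\Var+H^2\iota$;
\item[(c)] $\sum_k\EE[\sum_he_{k,h}\mid\cF_{k,1}]\lesssim\sum_{k,h}e_{k,h}+H^2\iota$;
\item[(d)] for every $w\in[w_0,H]$,
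\[
\sum_{k,h}\chi_{k,h}\EE[X_{k,h+1}\mid\cF_{k,h}]\le\Big(1+\frac1{4H}\Big)\sum_{k,h}\chi_{k,h}X_{k,h+1}+CH^2\iota .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (b) and (c) follow from \eqref{eq:mult} with $\vartheta=1/2$. Part (d) follows from \eqref{eq:mult} with $\vartheta=1/(4H+1)$ and a union bound over $w$, because $\chi_{k,h}$ is $\cF_{k,h}$-measurable.

For (a), fix $k$ and let $Z_h=H-\sum_{h'<h}r_{h'}(s_{h'}^k,a_{h'}^k)-V_h^*(s_h^k)$. This is a submartingale with values in $[0,H]$, and its centered increments are $-\eta_{k,h}$. Hence
\[
\EE[\eta_{k,h}^2\mid\cF_{k,h}]\le\EE[Z_{h+1}^2\mid\cF_{k,h}]-Z_h^2 .
\]
From any stage on, the remaining sum of the $\eta_{k,h}^2$ thus has conditional mean at most $H^2$. It exceeds $2H^2$ with conditional probability at most $1/2$. Each term is at most $H^2$, so restarting after each such crossing gives $\Pr(\sum_h\eta_{k,h}^2>3H^2j)\le2^{-j}$. Take $j=\lceil C\iota\rceil$ and a union bound over $k$.
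\end{proof}

\begin{lemma}[Recursion across Scales]\label{lem:rec}
On $\Ec\cap\Em$, for an absolute constant $C_1$ and every $w\in[w_0,H]$,
\[
G(w)\le C_1\iota^9\Big(d\sqrt{H\hat\Lambda(w/8)}+\sqrt{PS(w/8)}+P\Big)+C_1\iota^3\sqrt d\max_{v\ge w/4}O(v).
\]
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:drift} by $(1+1/H)^h$ and rearranging gives
\[
\Big(1+\frac3{4H}\Big)X_{k,h}\le3\Big(e_{k,h}-\frac{U_{k,h}}{8H}\Big)_++\EE[X_{k,h+1}\mid\cF_{k,h}].
\]
Sum this over the steps with $\chi_{k,h}=1$, all of which have $U_{k,h}>w/8$. An excursion starts above $w$ and is followed by a value at most $w/2$. Telescoping within each excursion therefore gives $\sum_{k,h}\chi_{k,h}X_{k,h+1}\le HG_2-G_1/2$. With Lemma~\ref{lem:mart}(d),
\[
\big(H+\tfrac34\big)G_2\le3\mathcal B(w/8)+\big(H+\tfrac14\big)G_2-\tfrac12G_1+CH^2\iota .
\]
Hence $G(w)\le6\mathcal B(w/8)+CH^2\iota$, and \eqref{eq:B} finishes the proof.
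\end{proof}

\subsection{Solving the Recursion and Proof of Theorem~\ref{thm:upper}}

Work on $\Ec\cap\Em$ and take $C_0=\max\{1,16c_M,2C_1\}$. Let $\nu=\rho/(1-\rho)$ and $p=1+\nu=1/(1-\rho)$. For $\zeta>0$ we have $M/8\ge1/(L\sqrt dH\zeta)>1$. Since $(H\zeta)^{-\nu}=(L\sqrt d)^p$ by \eqref{eq:rho}, this gives
\begin{equation}\label{eq:M}
(M/8)^\nu\ge L\sqrt d .
\end{equation}
Let $T$ be the least real number $T\ge w_0$ such that
\begin{equation}\label{eq:T}
G(w)\le KT(T/w)^\nu\qquad\text{for all dyadic }w\ge w_0 .
\end{equation}
Only finitely many of these constraints are nontrivial. By \eqref{eq:controls}, \eqref{eq:M} and \eqref{eq:T},
\begin{equation}\label{eq:absorb}
C_1\iota^3\sqrt d\max_{v\ge w/4}O(v)\le\tfrac12KT(T/w)^\nu\qquad\text{for all }w\ge w_0 .
\end{equation}
This also holds for $\zeta=0$, where $O\equiv0$. Put $\Psi=d\sqrt H\,\hat\Lambda^{1/2-\bar\rho}(H^2K)^{\bar\rho}$.

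\begin{lemma}\label{lem:T}
$KT\le Kw_0+\tO(\Psi+PK^\rho)$.
\end{lemma}
\begin{proof}
Suppose $T>w_0$. Then \eqref{eq:T} is an equality at some $w\in[w_0,H]$. Write $z=T/w$ and $G=G(w)=KTz^\nu$. We claim that
\begin{equation}\label{eq:lowscale}
S(w/8)\le2\cdot8^\nu G,\qquad N(w/8)\le K(8z)^p=8^pG/w .
\end{equation}
If $w/8\ge w_0$, both bounds follow from \eqref{eq:controls} and \eqref{eq:T}. Otherwise $8z>1$, so the second is trivial. The first then follows from $S(w/8)\le Kw_0+S(w_0)\le2KT(T/w_0)^\nu$.

Insert \eqref{eq:absorb} and \eqref{eq:lowscale} into Lemma~\ref{lem:rec}. At least one of the following holds:
\[
\text{(i)}\ \ G\lesssim\iota^{19}8^\nu P,\qquad\qquad\text{(ii)}\ \ G\lesssim\iota^9d\sqrt{H\hat\Lambda(w/8)}.
\]
In case (i), $KT^p=Gw^\nu\lesssim\iota^{19}P(8H)^\nu$. Since $H\le P$,
\[
KT=K^\rho(KT^p)^{1-\rho}\lesssim K^\rho(8H)^\rho(\iota^{19}P)^{1-\rho}\lesssim\iota^{19}PK^\rho .
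\]
In case (ii), Lemma~\ref{lem:mart}(a) gives $\hat\Lambda(w/8)\le\min\{\hat\Lambda,\ CH^2\iota N(w/8)\}$.

If $\rho>1/2$, we use the second entry of this minimum and \eqref{eq:lowscale} to get $G\lesssim\iota^{19}d^2H^38^\nu/w$. As $\nu>1$ and $w\le H$, this implies $KT^p=Gw^\nu\lesssim\iota^{19}P(8H)^\nu$. We conclude as in case (i).

If $\rho\le1/2$, we bound the minimum by a weighted geometric mean. Since $p\rho=\nu\le1$,
\[
KTz^\nu=G\lesssim\iota^9d\sqrt H\,\hat\Lambda^{1/2-\rho}\big(H^2\iota K(8z)^p\big)^\rho\lesssim\iota^{10}\Psi z^\nu .
\]
Dividing by $z^\nu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that $\Reg\le\tO(\Psi+P+KT)$. This is trivial if $T>H$. Otherwise let $w$ be the least dyadic number with $w\ge T$. Then $w\le\min\{H,2T\}$ and $S(w)\le G(w)\le KT$. By optimism, the Bellman equation for $\pi^k$ and Lemma~\ref{lem:mart}(c),
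\[
\Reg\le\sum_k\big(\oV_{k,1}-V_1^{\pi^k}\big)(s_1^k)\le\sum_k\EE\Big[\sum_he_{k,h}\Bigm|\cF_{k,1}\Big]\lesssim\sum_{k,h}e_{k,h}+H^2\iota .
\]
The steps with $U_{k,h}>w$ contribute at most $S(w)/8+\mathcal B(w)$, which we bound by \eqref{eq:B}. For the other steps, apply \eqref{eq:window} to the window $[0,w]$. The subtracted terms total at most $Kw/16$, and $H^{-1}\sum_{k,h}U_{k,h+1}\le Kw+S(w)\le3KT$. In both parts, \eqref{eq:absorb} bounds the overshoot term by $CKT$. Thus
\[
\sum_{k,h}e_{k,h}\lesssim\iota^9\Big(d\sqrt{H\hat\Lambda}+\sqrt{PKT}+P\Big)+KT .
\]
Lemma~\ref{lem:mart}(a) gives $\hat\Lambda\lesssim H^2K\iota$. Hence $d\sqrt{H\hat\Lambda}\le\tO(\Psi)$, which proves the first claim, and $\Psi\le\tO(d\sqrt{H^3K})$. Lemma~\ref{lem:mart}(b) gives
\[
\Psi\le\tO\big(d\sqrt H(\Var)^{1/2-\bar\rho}(H^2K)^{\bar\rho}+PK^\rho\big).
\]
Both regret bounds now follow from Lemma~\ref{lem:T} and $Kw_0\lesssim H+\iota\sqrt dH\epsilon K$.

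One evaluation of a value estimate involves $\tO(dH)$ stored quadratic forms per action, and so costs $\tO(d^3H|\mathcal A|)$. Each of the $\tO(dH)$ updates evaluates $\tO(HK)$ targets. This dominates the remaining matrix operations and gives the running time.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:linear}]
Let $\mathrm{Var}_K^\pi=\sum_{k,h}[\VV_hV_{h+1}^{\pi^k}](s_h^k,a_h^k)$. We have
\[
\VV_hV^*_{h+1}\le2\VV_hV_{h+1}^{\pi^k}+2H\,\PP_h(V^*_{h+1}-V_{h+1}^{\pi^k}).
\]
Given $\cF_{k,1}$, the mean of $[\PP_h(V^*_{h+1}-V_{h+1}^{\pi^k})](s_h^k,a_h^k)$ is at most the regret of episode $k$. By \eqref{eq:mult}, with probability at least $1-\delta$, $\Var\lesssim\mathrm{Var}_K^\pi+H^2\Reg+H^3\iota$. Substituting into the theorem and solving for the regret gives $\tO(d\sqrt{H\mathrm{Var}_K^\pi}+d^5H^4)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:phase}}\label{app:lower}

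\subsection{Construction}

Let $q_0=\min\{H\zeta/(16\iota_0),1/\Gamma\}$, so that $\underline\rho=\ln\Gamma/\ln(1/q_0)$. Put
\[
t=\Big\lfloor\frac{\ln(K/\Lambda)}{\ln(1/q_0)}\Big\rfloor\le\iota_0,\qquad\text{so that}\qquad\Gamma^{t+1}\ge(K/\Lambda)^{\underline\rho}.
\]
If $t=0$, it suffices to prove a lower bound of order $\sqrt\Lambda$. Two-armed Bernoulli bandits have minimax regret $\Omega(\sqrt K)$ \citep{auer2002}. Encode each outcome as a next state paying $0$ or $\sqrt{\Lambda/K}$. This gives a linear MDP with $\Var\le\Lambda$ and regret $\Omega(\sqrt\Lambda)$.

Assume now that $t\ge1$, and set
\[
q=(\Lambda/K)^{1/t}\le q_0,\qquad\theta=\frac1{10\Gamma\sqrt{t\Lambda}},\qquad g_\ell=(q\Gamma)^{t-\ell}\theta\le\theta\quad(0\le\ell\le t).
\]
Let $m=\lfloor H/(4\iota_0)\rfloor\ge H/(8\iota_0)$. Since $1-(1-\zeta)^m\ge m\zeta/2\ge q$, there is $\zeta'\in(0,\zeta]$ with $1-(1-\zeta')^m=q$.

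\paragraph{Actions.}
Let $\mathcal A=[8HK]$, $n=\lfloor d/8\rfloor$ and $\gamma=1/(8\Gamma-7)$. Then $2\sqrt{\iota_0/n}\le\gamma\le1/3$. By Hoeffding's inequality and a union bound over pairs, there are $\mathbf c_a\in\{\pm1\}^n$ with $|\langle\mathbf c_a,\mathbf c_{a'}\rangle|\le\gamma n$ for all $a\ne a'$. Define
\[
\kappa(a,a')=\frac78+\frac{\langle\mathbf c_a,\mathbf c_{a'}\rangle}{8\gamma n}.
\]
Then $\kappa(a,a)=\Gamma$, while $\kappa(a,a')\in[3/4,1]$ for $a\ne a'$. Let $Z=[n]\times\{\pm1\}$ and $Z_a=\{(i,c_{a,i}):i\in[n]\}$. For $a\ne a'$ we have $|Z_a\cap Z_{a'}|\le2n/3$.

\paragraph{Dynamics.}
The MDP $\mathcal M_{a^*}$ depends on a hidden action $a^*$. Its states are $\mathsf{wait}(z)$ and $\mathsf{park}(z)$ for $z\in Z$, $\mathsf{dec}(a)$ for $a\in\mathcal A$, and $\mathsf{prize}$, $\mathsf{sink}$, $\mathsf{win}$, $\mathsf{lose}$. The set $\mathcal S_h$ consists of the states for which a rule is given at stage $h$. An episode starts at $\mathsf{wait}(z)$ with $z$ uniform. It passes through blocks $\ell=0,\dots,t-1$ of $m+2$ stages each. Within block $\ell$:
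\begin{itemize}
\item At stages $1,\dots,m$, called \emph{active}, action $a$ keeps $\mathsf{wait}(z)$ in place with probability $1-\zeta'$. Otherwise the state \emph{jumps}. If $z\notin Z_a$, it jumps to $\mathsf{sink}$. If $z\in Z_a$, it jumps to $\mathsf{dec}(a)$ when $a\ne a^*$ and to $\mathsf{prize}$ when $a=a^*$. At stage $m+1$, $\mathsf{wait}(z)$ moves to $\mathsf{sink}$.
\item At stages $1,\dots,m+1$, action $a'$ at $\mathsf{dec}(a)$ leads with probability $\min\{\kappa(a,a'),1\}$ to $\mathsf{park}(z)$ with $z$ uniform in $Z_{a'}$, and otherwise to $\mathsf{sink}$. At these stages $\mathsf{prize}$ pays $\Gamma g_{\ell+1}\le1/10$ and moves to $\mathsf{sink}$, while $\mathsf{park}(z)$ and $\mathsf{sink}$ stay in place.
\item At stage $m+2$, $\mathsf{park}(z)$ moves to $\mathsf{wait}(z)$ and $\mathsf{sink}$ stays in place.
\end{itemize}
After the last block, $\mathsf{sink}$ stays in place and $\mathsf{wait}(z)$ flips a coin. It moves to $\mathsf{win}$ with probability $\frac12+\theta\ind\{z\in Z_{a^*}\}$, and otherwise to $\mathsf{lose}$. At the next stage, $\mathsf{win}$, $\mathsf{lose}$ and $\mathsf{sink}$ pay $1$, $0$ and $1/2$, and move to $\mathsf{sink}$. All other rewards are zero. This uses $t(m+2)+2\le H$ stages, and any remaining ones are spent in $\mathsf{sink}$.

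\subsection{Optimal Values and Linearity}

Up to the final payment, define the \emph{gain} of a state or action as its optimal value minus $1/2$. The gain of $\mathsf{sink}$ is zero.

\begin{lemma}\label{lem:values}
At the start of block $\ell$, or at the coin flip if $\ell=t$, the gain of $\mathsf{wait}(z)$ equals $g_\ell$ for $z\in Z_{a^*}$ and lies in $[0,g_\ell/\Gamma]$ otherwise. At an active stage $h$ of block $\ell$,
\begin{equation}\label{eq:Qwait}
Q_h^*(\mathsf{wait}(z),a)=(1-\zeta')V_{h+1}^*(\mathsf{wait}(z))+\frac{\zeta'}2+\zeta'g_{\ell+1}\ind\{z\in Z_a\}\kappa(a,a^*).
\end{equation}
\end{lemma}
\begin{proof}
The case $\ell=t$ is immediate. Assume the claim for $\ell+1$. At $\mathsf{dec}(a)$, action $a^*$ has gain $\min\{\kappa(a,a^*),1\}g_{\ell+1}\ge\frac34g_{\ell+1}$. Any other action has gain at most $(\frac23+\frac1{3\Gamma})g_{\ell+1}\le\frac34g_{\ell+1}$. So $\mathsf{dec}(a)$ has gain $\kappa(a,a^*)g_{\ell+1}$ for $a\ne a^*$. The gain of $\mathsf{prize}$ is $\kappa(a^*,a^*)g_{\ell+1}$. This proves \eqref{eq:Qwait}.

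The best gain from a jump is therefore $\Gamma g_{\ell+1}$ if $z\in Z_{a^*}$, and lies in $[0,g_{\ell+1}]$ otherwise. A jump occurs during the block with probability $q$ whatever the actions. Since $g_\ell=q\Gamma g_{\ell+1}$, the claim follows.
\end{proof}

We use the following features, on disjoint groups of coordinates:
\begin{itemize}
\item for $(\mathsf{wait}(z),a)$, the indicator vector of $z$ followed by $\ind\{z\in Z_a\}(1,\mathbf c_a/\sqrt n)$;
\item for $(\mathsf{dec}(a),a')$, its next-state distribution, a vector in $\mathbb R^{2n+1}$;
\item for every other state, the indicator vector of that state.
\end{itemize}
They occupy $7n+6\le d$ coordinates and have norm at most $\sqrt3$. Neither the features nor the rewards depend on $a^*$, and the rewards are linear.

Suppressing the jumps changes the kernel by at most $\zeta'$ in total variation. It makes $\PP_hf$ exactly linear, with coefficients in $[0,1]$ whenever $f$ takes values in $[0,1]$. This proves (T). It also shows that $Q_h^*$ is linear at all pairs other than waiting states at active stages. At those pairs, linearity is \eqref{eq:Qwait}, because $\kappa(a,a^*)$ is affine in $\mathbf c_a$. All coefficients of $Q_h^*$ lie in $[-1,1]$, since $V^*\le1$ and $g_{\ell+1}/(8\gamma)\le\Gamma g_{\ell+1}\le1$. After halving the features, $\mathcal M_{a^*}$ is $(0,\zeta)$-linear with $B=2\sqrt d$.

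\subsection{Regret and Variance}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal M_a'$ be $\mathcal M_a$ with the jumps to $\mathsf{prize}$ redirected to $\mathsf{dec}(a)$. Let $\mathcal M_0$ be $\mathcal M_a'$ with a fair final coin. It does not depend on $a$. At most $HK$ actions are played in a run. Hence some action $a^*$ is ever played with probability at most $1/8$ under $\mathcal M_0$.

Reaching the coin requires a jump in every block, so the expected number of flips is at most $Kq^t=\Lambda$. Each flip contributes KL divergence at most $-\frac12\ln(1-4\theta^2)\le\frac83\theta^2$. By the chain rule, the divergence from the law of the run under $\mathcal M_0$ to its law under $\mathcal M'_{a^*}$ is at most $\frac83\Lambda\theta^2\le1/32$. By Pinsker's inequality, $a^*$ is ever played with probability at most $1/4$ under $\mathcal M'_{a^*}$. The same holds under $\mathcal M_{a^*}$, since the two MDPs agree until $a^*$ is played.

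Fix an episode in $\mathcal M_{a^*}$. With probability $(1-q)/2\ge3/8$, its initial label lies in $Z_{a^*}$ and no jump occurs in block $0$. With probability at least $1/8$, this happens and $a^*$ is never played. By \eqref{eq:Qwait}, each of the $m$ active steps then has $V_h^*-Q_h^*\ge\zeta'(\Gamma-1)g_1$. Expected regret is the expected sum of these nonnegative gaps. Since $m\zeta'\ge q$,
\[
\EE\,\Reg\ge\frac K8\,q(\Gamma-1)g_1\ge\frac3{32}Kg_0=\frac3{32}\Lambda\Gamma^t\theta\gtrsim\frac{\sqrt\Lambda\,(K/\Lambda)^{\underline\rho}}{\Gamma^2\sqrt t}.
\]
As $\Gamma^2\sqrt t\le d$, this is the claimed bound.

Now suppose $\underline\rho\le1/2$, which gives $q\Gamma^2\le1$. Under any algorithm, block $\ell$ starts in a waiting state with probability at most $q^\ell$. Given this, the expected number of active waiting steps is $q/\zeta'$, and each has variance at most $\zeta'(\Gamma g_{\ell+1})^2$. A state $\mathsf{dec}(a)$ is reached with conditional probability at most $q$, and has variance at most $g_{\ell+1}^2$. The only other random transition is the coin. Therefore
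\[
\frac{\EE\Var}K\le\frac{q^t}4+\sum_{\ell=0}^{t-1}2\Gamma^2q^{\ell+1}g_{\ell+1}^2=\frac{q^t}4+2\Gamma^2\theta^2q^t\sum_{\ell=0}^{t-1}(q\Gamma^2)^{t-\ell-1}\le q^t=\frac\Lambda K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Take $\delta=1/K$. Both $\iota$ and $\iota_0$ are $\mathcal O(\ln d)$, so the hypotheses of Theorem~\ref{thm:lower} hold for large $d$, and $\underline\rho\to\min\{1,1/(2\alpha)\}$. Apply that theorem with $\Lambda=1$ and with $\Lambda=K$, noting that $K^{o(1)}=d^{o(1)}$. This gives the lower bound. If $\alpha>1/2$, Theorem~\ref{thm:upper} applies for large $d$ with $\rho\to1/(2\alpha)$ and gives the upper bound. If $\alpha\le1/2$, use $\Reg\le HK$.
\end{proof}

\section{Auxiliary Lemmas}

Below, $\EE_i$ denotes conditional expectation given the past just before the $i$th variable is revealed.

\begin{lemma}[Freedman's Inequality; \citealp{freedman1975,beygelzimer2011}]\label{lem:freedman}
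Let $(Y_i)$ be martingale differences with $|Y_i|\le b$, and fix $\theta\in(0,1/b]$ and $t>0$. With probability at least $1-e^{-t}$, for all $n$,
\[
\sum_{i\le n}Y_i\le\theta\sum_{i\le n}\EE_iY_i^2+t/\theta .
\]
\end{lemma}

For adapted $X_i\in[0,b]$ and $\vartheta\in(0,1]$, take $\theta=\vartheta/b$. For each choice of sign, with probability at least $1-e^{-t}$ and for all $n$,
\begin{equation}\label{eq:mult}
\pm\sum_{i\le n}(X_i-\EE_iX_i)\le\vartheta\sum_{i\le n}\EE_iX_i+bt/\vartheta .
\end{equation}

The next lemma is an empirical form of the bounded-leverage inequality of \citet{zhao2023}. We give a short pathwise proof in the style of \citet{rakhlin2017}.

\begin{lemma}\label{lem:selfnorm}
Let $\xb_i\in\mathbb R^d$ and $\omega_i\in[0,1]$ be predictable, and let $\bS_n=\lambda\mathbf I+\sum_{i\le n}\omega_i\xb_i\xb_i^\top$. Suppose $\omega_i\|\xb_i\|^2_{\bS_{i-1}^{-1}}\le u$. Let $Z_i$ be adapted with $|Z_i|\le H$, and let $t\ge1$. With probability at least $1-(K+1)e^{-t}$, for all $n\le K$,
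\[
\Big\|\sum_{i\le n}\omega_i\xb_i(Z_i-\EE_iZ_i)\Big\|_{\bS_n^{-1}}\lesssim\sqrt u\bigg(\sqrt{t\sum_{i\le n}\omega_iZ_i^2}+Ht\bigg).
\]
\end{lemma}
\begin{proof}
Put $\mathbf z_i=\sqrt{\omega_i/u}\,\xb_i$, $\xi_i=\sqrt{\omega_i}(Z_i-\EE_iZ_i)$ and $\mathbf m_n=\sum_{i\le n}\mathbf z_i\xi_i$. Define $Y_n>0$ by
\[
Y_n^2=\|\mathbf m_n\|^2_{\bS_n^{-1}}+\sum_{i\le n}\xi_i^2+4H^2 .
\]
Since $\bS_n\succeq\bS_{n-1}$ and $\|\mathbf z_n\|_{\bS_{n-1}^{-1}}\le1$,
\[
Y_n-Y_{n-1}\le\frac{Y_n^2-Y_{n-1}^2}{2Y_{n-1}}\le\gamma_n\xi_n+\frac{\xi_n^2}{Y_{n-1}},\qquad\gamma_n=\frac{\mathbf z_n^\top\bS_{n-1}^{-1}\mathbf m_{n-1}}{Y_{n-1}}.
\]
Here $\gamma_n$ is predictable and $|\gamma_n|\le1$. Also $Y_{n-1}^2\ge\sum_{i\le n}\xi_i^2$, because $|\xi_n|\le2H$. Summing gives
\[
Y_n\le2H+\sum_{i\le n}\gamma_i\xi_i+2\Big(\sum_{i\le n}\xi_i^2\Big)^{1/2}.
\]
Let $\hat\sigma^2=\sum_{i\le n}\omega_iZ_i^2$ and $\sigma^2=\sum_{i\le n}\omega_i\EE_iZ_i^2\le KH^2$. The last square root is at most $\hat\sigma+\sigma$. Apply Lemma~\ref{lem:freedman} with $\theta=1/(2Hj)$ for each $j\in[K]$, and then choose $j=\max\{1,\lceil\sigma/(H\sqrt t)\rceil\}$. This yields $\sum_{i\le n}\gamma_i\xi_i\lesssim\sigma\sqrt t+Ht$. Finally, \eqref{eq:mult} gives $\sigma^2\le2\hat\sigma^2+4H^2t$. The quantity to be bounded is at most $\sqrt u\,Y_n$, which completes the proof.
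\end{proof}

\end{document}
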